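# The Price of Adaptation in Uncertainty Quantification for Poisson and Binary Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ low-rank matrix sampled at rate $p$ under Poisson or binary noise, Farias, Li and Peng give entrywise confidence intervals whose typical length is $(np)^{-1/2}$. Entries with small means carry little noise, so shorter intervals are often possible. We determine how much shorter, for fixed rank and up to logarithmic factors. At any one matrix with entries at least $(np)^{-1}$, an explicit convex program gives the shortest length of an interval that is valid over the whole model. No single procedure attains these lengths. Our main result is a family of rank-five matrices, each admitting a valid interval of length $(np)^{-1}$, on which no estimator is more accurate than $(np)^{-1/2}$. More generally, when the entries are at least $\zeta\in[(np)^{-1},(np)^{-1/2}]$, every procedure loses a factor $1/(\zeta\sqrt{np})$, and a reweighted de-biased estimator loses no more.

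## 1. Introduction

Suppose we want a confidence interval for one entry of a low-rank $n\times n$ matrix $M$. We see about $N=np$ entries in each row, and each is a Poisson or Bernoulli variable with mean $M_{kl}$. Farias et al. (2022) showed that a de-biased least-squares estimator is approximately Gaussian in this setting and computed its standard deviation, which is typically of order $N^{-1/2}$.

Under homogeneous Gaussian noise, the same estimator matches an oracle lower bound (Chen et al., 2019). Counts and binary data differ in two ways: small entries are nearly noiseless, and no entry can be negative. Least squares uses neither fact. We ask how much can be gained by using them.

| Setting | De-biased estimator | Best interval at one matrix | Best single procedure |
|---|---|---|---|
| All entries of order one | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Example 3 in Section 4 | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-3/4}$ |
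| Family of Theorem 1, $\zeta=1/N$ | $N^{-1/2}$ | at most $N^{-1}$ | $N^{-1/2}$ |

*Table 1: Accuracy for one entry, up to logarithmic factors.*

**Toward the Shortest Interval:** The question has two versions. In the first, we fix $M$ and ask how short an interval can be at $M$, given that it must be valid at every matrix. Theorem 2 answers this with a convex program. In the second, one procedure must come close to that length at every $M$. The worst-case factor it must lose is the *price of adaptation*.

For rank at least five and entries at least $\zeta$, we prove that this price is

$$\min\Big\{\sqrt N,\ \frac1{\zeta\sqrt N}\Big\},\qquad 0\le\zeta\le N^{-1/2},$$

up to logarithms. Thus adaptation is essentially free when all entries exceed $N^{-1/2}$. At the other extreme, the rate of Farias et al. cannot be improved even on a family where it can be squared at each individual member.

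**Related Work:** Three lines of work are relevant. The first is *entrywise inference and its optimality* (Chen et al., 2019; Xia and Yuan, 2021; Chernozhukov et al., 2023). Closest to our algorithm is the one-step estimator of Xie and Xu (2023) for random dot product graphs, which attains the oracle variance when all edge probabilities have the same order. Li et al. (2026) derive efficiency bounds for low-rank comparison models in which the information per observation is bounded above and below. Here the variances may differ by a factor $N$.

The second is *lower bounds for matrix completion*. McRae and Davenport (2021) treat Frobenius error under Poisson noise. Xi et al. (2024) obtain entry-specific bounds by reduction to regression. Carpentier et al. (2018) study whether Frobenius confidence sets can adapt to the rank. Our obstruction occurs with known rank, known noise family, strong signal and incoherent factors.

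The third is *the general theory of confidence intervals*. We borrow the benchmark at a single parameter from Pratt (1961) and Cai et al. (2013). Failures of adaptation in nonparametric models go back to Low (1997). For convex models, the role of the Hellinger modulus is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Goldenshluger et al. (2015). Theorem 2 carries their principle to a nonconvex model. Our lower bound uses moment matching (Lepski et al., 1999), in a form close to that of Wu and Yang (2019) for Poisson mixtures.

**Notation:** $A_k$ is the $k$th row of $A$, written as a column vector. We write $\|A\|_{2,\infty}=\max_k\|A_k\|$, $\|A\|_{\max}=\max_{kl}|A_{kl}|$ and $\|A\|_1=\sum_{kl}|A_{kl}|$. The Frobenius norm is $\|A\|_{\rm F}$. Between matrices, $\ge$ is entrywise and $\succeq$ is the semidefinite order. TV is total variation distance. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $r,K$ below.

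## 2. Model

Fix $r\ge1$ and $K\ge2$, and let $n$ be sufficiently large. Let $M=U\Sigma V^\top$ be the SVD of a rank-$r$ matrix in $\mathbb R^{n\times n}$, and let $O=M+E$. We observe a set $\Omega$ and the matrix $P_\Omega(O)$, which equals $O$ on $\Omega$ and zero elsewhere. The law of these data is $\mathbb P_M$.

**Assumption 1 (Uniform Sampling).** Entries belong to $\Omega$ independently with probability $p$, and $N:=np\ge\log^6n$.

**Assumption 2 (Incoherence and Scale).** We have $\|U\|_{2,\infty}^2,\|V\|^2_{2,\infty}\le Kr/n$, and the $r$ singular values lie in $[n/K,Kn]$.

**Assumption 3 (Poisson or Binary Noise).** We have $M\ge0$, and the $O_{kl}$ are independent of each other and of $\Omega$. Either all $O_{kl}\sim{\rm Poisson}(M_{kl})$, or all $O_{kl}\sim{\rm Ber}(M_{kl})$ with $M_{kl}\le1-1/K$.

Every result holds for both noise families. Let $\mathcal M_K$ be the class of matrices allowed by these assumptions. Their entries are $O(1)$. Let $\mathcal M_K(\zeta)$ be the subclass whose entries are all at least $\zeta$.

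Fix an entry $(i,j)$. A random interval $\mathcal I$ is *honest* if $\mathbb P_M(M_{ij}\in\mathcal I)\ge0.95$ for all $M\in\mathcal M_{2K}$. We evaluate lengths on $\mathcal M_K$, so that the artificial boundary set by $K$ plays no role. Let ${\rm len}(\mathcal I,M)$ be the median length of $\mathcal I$ under $\mathbb P_M$, and define

$$
{\rm OPT}(M)=\inf_{\mathcal I\text{ honest}}{\rm len}(\mathcal I,M),\qquad
{\rm Price}(\zeta)=\inf_{\mathcal I\text{ honest}}\ \sup_{M\in\mathcal M_K(\zeta)}\frac{{\rm len}(\mathcal I,M)}{{\rm OPT}(M)+1/N}.
$$

The term $1/N$ corresponds to one count per row. We do not distinguish lengths below it.

## 3. Algorithm

Let $M^{\rm d}$ be the de-biased rank-$r$ estimator in Algorithm 1 of Farias et al. (2022). Its variance formula is

$$s_{ij}^2=\frac1p\sum_k{\rm Var}(E_{kj})(UU^\top)_{ik}^2+\frac1p\sum_l{\rm Var}(E_{il})(VV^\top)_{lj}^2 .$$

With high probability, $\|M^{\rm d}-M\|_{\max}\le\eta:=C\sqrt{\log n/N}$ (Lemma 1). Our procedure corrects this estimator with weighted residuals from row $i$ and column $j$.

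> **Algorithm 1: De-biasing with Truncated Weights**
>
> 1. **Split.** Assign each element of $\Omega$ uniformly at random to $\Omega_1$, $\Omega_2$ or $\Omega_3$. Compute de-biased estimators $M^{(1)},M^{(2)}$ from $\Omega_1,\Omega_2$. Set $\hat S_{kl}=|M^{(1)}_{kl}|+\eta$.
> 2. **Weight.** Choose $\beta$, supported on $\{l:(i,l)\in\Omega_3\}$, to minimize $\sum_l\beta_l^2\hat S_{il}$ subject to $M^{(1)}\beta=M^{(1)}e_j$. Choose $\alpha$, supported on $\{k:(k,j)\in\Omega_3\}$, to minimize $\sum_k\alpha_k^2\hat S_{kj}$ subject to $\alpha^\top M^{(1)}=e_i^\top M^{(1)}$. Let $\hat s^2$ be the sum of the two minima.
> 3. **Correct.** Set $\hat M_{ij}=M^{(2)}_{ij}+\sum_l\beta_l(O-M^{(2)})_{il}+\sum_k\alpha_k(O-M^{(2)})_{kj}$.
>
> **Output:** $\hat M_{ij}\pm C(\hat s+1/N)\log^3n$, or $\mathbb R$ if Step 2 is infeasible.

This is a one-step estimator with inverse-variance weights. The variances are truncated at $\eta$, because $M^{(1)}$ does not resolve smaller entries. We will see that no finer treatment of small entries improves the worst-case loss by more than logarithms.

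## 4. Results

Our main result is the following lower bound.

**Theorem 1.** *Let $r\ge5$, let $K$ exceed a constant $K_0(r)$, and let $N^{-1}\le\zeta\le N^{-1/2}$. There is a finite family $\mathcal F\subset\mathcal M_K(\zeta)$ with the following properties.*

*(a) Every $M\in\mathcal F$ has ${\rm OPT}(M)\lesssim\zeta\log n$.*

*(b) Every estimator $\hat M_{ij}$ satisfies*

$$\max_{M\in\mathcal F}\ \mathbb P_M\Big(|\hat M_{ij}-M_{ij}|\ge\frac{c}{\sqrt N\log^2n}\Big)\ge0.4 .$$

*(c) Every interval with coverage $0.95$ on $\mathcal F$ has median length at least $c/(\sqrt N\log^2n)$ at some $M\in\mathcal F$.*

The intervals in (a) are valid over the whole model, whereas the procedures in (b) and (c) may assume that $M\in\mathcal F$. So the obstruction remains even when we are promised that the matrix admits a short interval.

Part (a) follows from a general formula for OPT. Let $T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times r}\}$ be the tangent space at $M$. Define

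$$
\phi_M(Z)=p\sum_{kl}\frac{Z_{kl}^2}{M_{kl}+|Z_{kl}|},\qquad
\rho(M)=\frac1N+\max\big\{|Z_{ij}|:\ Z\in T,\ \ Z\ge-M,\ \ \phi_M(Z)\le1\big\}. \tag{1}
$$

For each sign of $Z_{ij}$, this is a convex program.

**Theorem 2.** *For every rank $r$ and every $M\in\mathcal M_K(1/N)$,*

$$\rho(M)\ \lesssim\ {\rm OPT}(M)+\frac1N\ \lesssim\ \rho(M)\log n .$$

For the matching upper bound on the price, put $S_{kl}=M_{kl}+N^{-1/2}$ and

$$\bar s_{ij}^{\,2}=V_j^\top\Big(p\sum_l\frac{V_lV_l^\top}{S_{il}}\Big)^{-1}V_j+U_i^\top\Big(p\sum_k\frac{U_kU_k^\top}{S_{kj}}\Big)^{-1}U_i. \tag{2}$$

**Theorem 3.** *For every rank $r$, Algorithm 1 is honest. At every $M\in\mathcal M_K$, its length is $O((\bar s_{ij}+1/N)\log^4n)$ with probability $1-O(n^{-10})$. Moreover, $\bar s_{ij}\lesssim N^{-1/2}$, and for $M\in\mathcal M_K(\zeta)$ with $\zeta>0$,*

$$\bar s_{ij}\lesssim\Big(1+\frac1{\zeta\sqrt N}\Big)\rho(M).$$

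**Corollary 1.** *Let $r\ge5$, $K\ge K_0(r)$ and $0\le\zeta\le N^{-1/2}$. With $\tau=\min\{\sqrt N,1/(\zeta\sqrt N)\}$,*

$$\tau/\log^3n\ \lesssim\ {\rm Price}(\zeta)\ \lesssim\ \tau\log^4n .$$

*Proof.* For the lower bound, apply Theorem 1(a,c) with $\max(\zeta,1/N)$ in place of $\zeta$. For the upper bound, combine Theorems 2 and 3 if $\zeta\ge1/N$, and use $\bar s_{ij}\lesssim N^{-1/2}$ otherwise. ∎

Three examples relate these results to the existing formulas.

*1. Entries at Least $N^{-1/2}$.* Here $S_{kl}\asymp{\rm Var}(E_{kl})$, so (2) has the order of the oracle Cramér–Rao variance. By Theorems 2 and 3, Algorithm 1 is optimal up to logarithms at every such matrix.

*2. Rank One.* For $M=\sigma_1uv^\top\in\mathcal M_K(1/N)$, the Poisson formula of Farias et al. is $s_{ij}^2=M_{ij}(u_i\|u\|_3^3+v_j\|v\|_3^3)/p$. The rescaled row $Z=e_iM_i^\top/\sqrt{p\|M_i\|_1}$ is feasible in (1), so $\rho^2\ge M_{ij}v_j/(p\|v\|_1)$. Also $\|v\|_1\|v\|_3^3\le\sqrt K$. With the same bounds for column $j$, we get $s_{ij}^2\le2\sqrt K\rho^2$. Hence, above the scale $1/N$, this formula and the smaller binary one cannot be improved in order, even at a single matrix.

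*3. Rank Two.* Let $x_1,\dots,x_n$ take the values $0,\frac12,1$ equally often, with $x_i=x_j=0$. Let $M_{kl}=N^{-1/2}+(x_k+x_l)/5$. Columns with $x_l=\frac12$ have $(VV^\top)_{lj}=1/n$, so $s_{ij}\asymp N^{-1/2}$. In contrast, $\bar s_{ij}\asymp N^{-3/4}$, and Example 1 shows that this length is optimal.

**Aside: Two-Point Arguments.** At each $M\in\mathcal F$, the interval of Theorem 1(a) gives one test that distinguishes $M$ from every matrix whose $(i,j)$ entry differs by $C\zeta\log n$. Thus comparing a member of $\mathcal F$ with one nearby alternative cannot prove part (b).

## 5. Proof Overview

This section describes the ideas. Complete proofs are in Appendix A.

For Theorem 1, we represent columns as points in $\mathbb R^4$ and rows as affine functions that are nonnegative at those points. Row $i$ is a hyperplane that rests on many columns but can still tilt in one direction. The tilt determines $M_{ij}$.

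About $\sqrt N$ special columns, called *pins*, limit the tilt, because entries cannot be negative. Each pin clears the hyperplane by $O(N^{-1/2})$, and a constant fraction have no clearance at all. We place the pins on a paraboloid, so that each has its own group of rows that nearly vanish on it. A clearance of $N^{-1/2}$ produces about one count in that group.

A procedure designed for one matrix knows which pins should be tight. It pools their counts and verifies that their average clearance is $O(\zeta)$, which fixes the tilt. A general procedure cannot find these pins by looking for zero counts, since many loose pins also have none. We make this precise with two priors whose first $O(\log n)$ moments agree, although they force different tilts.

For Theorem 2, the lower bound follows the maximizer in (1) along the manifold of rank-$r$ matrices. The upper bound builds a linear test from the dual of (1). Curvature of the manifold biases this test, and the bias can accumulate over many entries. We control it with a second, quadratic statistic.

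## 6. Conclusion

For Poisson and binary noise, the intervals of Farias et al. (2022) can be shortened at a given matrix to $\rho(M)$, and no further. One procedure achieves this everywhere if the entries are at least $N^{-1/2}$. Below that level, the unavoidable loss grows in proportion to $1/\zeta$ until it reaches $\sqrt N$.

All statements are up to logarithmic factors, which we have not optimized. The price of adaptation in ranks two to four remains open, as does the extension of Theorem 2 to entries below $1/N$.

## References

Cai, T. T., Low, M. G., Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Carpentier, A., Klopp, O., Löffler, M., Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli* 24.

Chen, Y., Fan, J., Ma, C., Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.

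Chernozhukov, V., Hansen, C., Liao, Y., Zhu, Y. (2023). Inference for low-rank models. *Ann. Statist.* 51.

Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Farias, V. F., Li, A. A., Peng, T. (2022). Uncertainty quantification for low-rank matrix completion with heterogeneous and sub-exponential noise. *AISTATS*. arXiv:2110.12046.

Goldenshluger, A., Juditsky, A., Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

Juditsky, A., Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, J., Simchi-Levi, D., Sun, W. W. (2026). LLM evaluation as tensor completion: low-rank structure and semiparametric efficiency. arXiv:2604.05460.

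Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

McRae, A. D., Davenport, M. A. (2021). Low-rank matrix completion and denoising under Poisson noise. *Inf. Inference* 10.

Pratt, J. W. (1961). Length of confidence intervals. *JASA* 56.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Xi, X., Yu, C. L., Chen, Y. (2024). Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.

Xia, D., Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *JRSS B* 83.

Xie, F., Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *JASA* 118.

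## Appendix A. Proofs

The proofs use Lemmas 1–4 of Appendix B. Call a factorization $M=XY^\top$ *regular* if $X,Y\in\mathbb R^{n\times r}$ have rows of norm $O(1)$ and singular values of order $\sqrt n$. An example is $X=U\Sigma^{1/2}$, $Y=V\Sigma^{1/2}$.

### A.1 Proof of Theorem 1

We take $r=5$ and treat larger ranks at the end.

#### A.1.1 Construction

Put $\delta=N^{-1/2}$, $d=\lceil C_1\log n\rceil$ and $\epsilon=\delta/d^2$, with $C_1$ chosen below. Lemma 3 gives finitely supported laws $\pi_+$ on $[\epsilon,\delta]$ and $\pi_-$ on $[-\epsilon,\delta]$ whose first $d$ moments agree. Each has mass at least $1/28$ at its left endpoint.

Let $g=\lceil N^{1/4}\rceil$. The *sites* are the $m=2g^2$ points

$$a=\big(\pm(1+t/g),\ t'/g\big)\in\mathbb R^2,\qquad t,t'\in\{1,\dots,g\}.$$

The sign of $a_1$ is the *side* of $a$. Let $h=\lfloor n/(4m)\rfloor\asymp n/\sqrt N$, and let $a^\circ=(1,-1)$, which is at distance at least one from every site.

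Write points of $\mathbb R^4$ as $(u,w,y)$ with $u\in\mathbb R^2$, and define the affine functions

$$D_a(u,w,y)=w-2a^\top u+\|a\|^2=\|u-a\|^2+(w-\|u\|^2).$$

Fix a sign $\chi\in\{\pm1\}$. We assign a point $P_l$ to each column and an affine function $R_k$ to each row, and set

$$M_{kl}=\zeta+R_k(P_l)/50 .$$

*Columns.*

- Column $j$ is $(a^\circ,\|a^\circ\|^2,\epsilon)$.
- Each site $a$ has one *pin* $(a,\|a\|^2,y_a)$.
- The other columns are divided as evenly as possible among five *anchors*: $(0,0,2,0)$, $(0,1,2,0)$, $(0,0,3,0)$, $(0,0,2,1)$ and $(1,0,2,1)$.

*Rows.*

- Row $i$ is $y-\chi\epsilon u_1$.
- Each site $a$ has $h$ *plain rows* $D_a$ and $h$ *offset rows* $D_a+y+o_k$.
- The other rows are divided as evenly as possible among seven *bulk* functions: $D_{a^\circ}$, $D_{a^\circ}+y-\epsilon$, $3$, $3+u_1$, $3+u_2$, $3+w$ and $3+y$.

*Prior.* Independently for each site $a$ and each of its offset rows $k$, draw

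$$y_a/|a_1|\sim\pi_{\chi\,{\rm sign}(a_1)},\qquad o_k/|a_1|\sim\pi_{-\chi\,{\rm sign}(a_1)}.$$

These variables satisfy

$$\chi\epsilon a_1\le y_a\le2\delta,\qquad-\chi\epsilon a_1\le o_k\le2\delta. \tag{3}$$

We check that all values obeying (3) give a matrix in $\mathcal M_K(\zeta)$.

The function $R_i$ is nonnegative at the pins by (3). It equals $(1-\chi)\epsilon$ at column $j$, vanishes at the first three anchors, and exceeds $1/2$ at the other two.

A row of site $a$ is nonnegative at pin $a$, again by (3). At a pin $b\ne a$, its value is at least

$$\|a-b\|^2-4\epsilon\ge\|a-b\|^2/2, \tag{4}$$

because $\|a-b\|^2\ge g^{-2}\ge\delta/4$ and $d\ge6$. At the anchors and at column $j$, it exceeds $1/2$.

The first two bulk functions vanish at column $j$. All other values of bulk functions exceed $1/2$. Every $R_k(P_l)$ is at most $20$, so $\zeta\le M_{kl}\le1/2$.

Finally, $M=XY^\top$, where $Y_l=(1,P_l)$ and $X_k$ is the coefficient vector of $\zeta+R_k/50$. The five anchors give a well-conditioned basis of $\mathbb R^5$, and so do the last five bulk functions. Each is repeated at least $cn$ times. The factorization is therefore regular with absolute constants, which gives Assumption 2 for $K\ge K_0$.

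Call a pin or an offset row *tight* if its lower bound in (3) is an equality. Let $\mathcal F$ consist of the matrices in the support of either prior for which each side has at least $g^2/60$ tight pins and each site has at least $h/60$ tight offset rows. By the Chernoff bound, this event has probability at least $1-2e^{-cg^2}-me^{-ch}=1-o(1)$ under each prior.

#### A.1.2 Proof of part (a)

By Theorem 2, it suffices to show that $\rho(M)\lesssim\zeta$ for $M\in\mathcal F$. Let $Z$ be feasible in (1). By Lemma 2(b),

$$Z=XG^\top+HY^\top,\qquad\|G\|_{\rm F}+\|H\|_{\rm F}\lesssim\delta .$$

We use two averaging facts.

- **(A1)** Over any $cn$ or more distinct indices, the average of $\|G_l\|$, or of $\|H_k\|$, is $O(\delta/\sqrt n)=O(\zeta)$. This follows from Cauchy–Schwarz.
- **(A2)** Over any $cn$ or more distinct entries where $M_{kl}=\zeta$, the average $\bar z$ of $|Z_{kl}|$ is $O(\zeta)$. Indeed, convexity gives $cN\bar z^2/(\zeta+\bar z)\le\phi_M(Z)\le1$, and $\zeta\ge1/N$.

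*Step 1: Row $i$.* At each of the first three anchors, $M_{il}=\zeta$. Averaging $Z_{il}=X_i^\top G_l+H_i^\top Y_l$ over the copies of that anchor gives $|H_i^\top Y_l|\lesssim\zeta$. Hence the constant, $u_2$ and $w$ coordinates of $H_i$ are $O(\zeta)$.

Let $\lambda$ be the $u_1$ coordinate of $H_i$, and let $50\gamma_l$ be the $y$ coordinate of $G_l$. The $y$ coordinate of $X_i$ is $1/50$, and its other coordinates are $O(\delta)$. The pins and column $j$ have $y=O(\delta)$. Since $\delta^2\le\zeta$,

$$Z_{il}=\lambda a_1+\gamma_l+O(\zeta)\quad\text{if $l$ is the pin of site $a$},\qquad Z_{ij}=\lambda+\gamma_j+O(\zeta). \tag{5}$$

*Step 2: The pins and column $j$.* Let $l$ be a tight pin. Let $k$ be a tight offset row of its site, and let $k'$ be a plain row of that site. Then $M_{kl}=M_{k'l}=\zeta$ and $X_k-X_{k'}=(o_k,0,0,0,1)/50$. Expanding $Z_{kl}-Z_{k'l}$ gives

$$|\gamma_l|\lesssim|Z_{kl}|+|Z_{k'l}|+\|H_k\|+\|H_{k'}\|+\delta^2. \tag{6}$$

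Fix a side, and choose $\lceil h/60\rceil$ disjoint pairs $(k,k')$ for each tight pin on that side. This gives at least $cn$ pairs, with no row repeated. Average (6) over them and apply (A1) and (A2). It follows that some tight pin on that side has $|\gamma_l|\lesssim\zeta$.

Inequality (6) also holds for $l=j$, when $k$ is a copy of $D_{a^\circ}+y-\epsilon$ and $k'$ is a copy of $D_{a^\circ}$. The same averaging gives $|\gamma_j|\lesssim\zeta$.

*Step 3: The tilt.* At a tight pin, $Z_{il}\ge-M_{il}=-\zeta$. By (5) and Step 2, $\lambda a_1\ge-C\zeta$ for one site with $a_1>1$ and for one with $a_1<-1$. Thus $|\lambda|\lesssim\zeta$, and (5) gives $|Z_{ij}|\lesssim\zeta$.

#### A.1.3 Proof of parts (b) and (c)

Let $\bar{\mathbb P}_\chi$ be the law of the data averaged over the prior with sign $\chi$. We show that ${\rm TV}(\bar{\mathbb P}_+,\bar{\mathbb P}_-)=o(1)$.

Start from the prior with sign $\chi$. One variable at a time, replace each use of $\pi_-$ by $\pi_+$. Condition (3) holds throughout, so every intermediate matrix is in the model.

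Consider one replacement, and condition on all other variables. The variable $\xi$ being replaced enters one row or one column of $M$ affinely, with coefficients at most $1/25$. By Lemma 4, the replacement changes the law of the data by at most $2^{-d}e^{CQ}$ in total variation, where

$$Q=p\sum\min\{\delta,\ \delta^2/M_{kl}\}.$$

The sum runs over that row or column, and $M$ is evaluated at $\xi=\epsilon$.

For an offset row, all entries outside the $m$ pins are at least $1/100$. Hence $Q\lesssim p(m\delta+n\delta^2)\lesssim1$.

For the pin of site $a$, we separate row $i$ and the rows of site $a$, the rows of other sites, and the bulk rows. By (4) and the lattice sum $\sum_{b\ne a}\|a-b\|^{-2}\lesssim g^2\log g$,

$$Q\lesssim p\Big((2h+1)\delta+h\delta^2\sum_{b\ne a}\|a-b\|^{-2}+n\delta^2\Big)\lesssim\log n .$$

These constants do not depend on $C_1$. For large $C_1$, each replacement therefore costs at most $n^{-3}$, and there are at most $2n$ replacements.

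After the replacements, all variables have law $\pi_+$ under both signs. Couple them to be equal. The two matrices then differ only in row $i$, by $\epsilon u_1/25$. This difference is nonzero only at the pins, at column $j$, and at the last anchor, where the entries exceed $1/100$. By Lemma 2(a), the squared total variation distance is

$$O(pm\epsilon+N\epsilon^2)=O(d^{-2}).$$

This proves that ${\rm TV}(\bar{\mathbb P}_+,\bar{\mathbb P}_-)=o(1)$.

Conditioning each prior on $\mathcal F$ changes its mixture by $o(1)$. Under sign $\chi$ we have $M_{ij}=\zeta+(1-\chi)\epsilon/50$, so the two values differ by $\epsilon/25$. An estimator cannot be strictly within $\epsilon/50$ of both. It therefore errs by at least $\epsilon/50$ with probability at least $1/2-o(1)$ under one of the mixtures. This proves (b).

An interval with coverage $0.95$ on $\mathcal F$ contains both values with probability at least $0.9-o(1)$ under either mixture. The same then holds at some member of $\mathcal F$, which proves (c).

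For $r>5$, append $r-5$ coordinates that vanish on all existing points. For each new coordinate $z$, add the bulk function $3+z$ and an anchor obtained from the fourth by setting $z=1$. The factorization remains regular, and every estimate above is unchanged apart from constants. ∎

### A.2 Proof of Theorem 2

Write $\rho=\rho(M)$.

#### A.2.1 Lower bound

Let $Z$ attain the maximum in (1). Take a regular factorization, and write $Z=XG^\top+HY^\top$ as in Lemma 2(b). For a small constant $t>0$, put

$$M'=(X+tH)(Y+tG)^\top=M+tZ+t^2HG^\top .$$

We have $\|HG^\top\|_{\max}\lesssim1/N$ and $p\|HG^\top\|_1\le N\|H\|_{\rm F}\|G\|_{\rm F}\lesssim1$. Since $Z\ge-M$ and $M\ge1/N$,

$$M'\ge(1-t)M-Ct^2/N\ge0 .$$

The factors have moved by $o(1)$ in Frobenius norm, so $M'\in\mathcal M_{2K}$.

The definition of $\phi_M$ gives $\phi_M(A+B)\le4\phi_M(A)+4\phi_M(B)$, $\phi_M(tA)\le t\phi_M(A)$ and $\phi_M(A)\le p\|A\|_1$. Thus $\phi_M(M'-M)\lesssim t$. By Lemma 2(a), ${\rm TV}(\mathbb P_M,\mathbb P_{M'})\le0.1$ for small $t$.

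Under $\mathbb P_M$, an honest interval then contains both $M_{ij}$ and $M'_{ij}$ with probability at least $0.8$. Hence ${\rm OPT}(M)\ge t|Z_{ij}|-C/N$, as required.

#### A.2.2 Upper bound

*Step 1: Duality.* If convex sets have a common relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Zero is such a point for the three constraints in (1).

For each sign, we therefore obtain matrices $\Gamma$ and $\Lambda\ge0$ with

$$\pm e_ie_j^\top+\Lambda-\Gamma\perp T,\qquad\sup_{\phi_M(Z)\le1}\langle\Gamma,Z\rangle+\langle\Lambda,M\rangle\le\rho. \tag{7}$$

The set $\{\phi_M\le1\}$ contains both $\{p\|Z\|_1\le1\}$ and $\{p\sum Z_{kl}^2/M_{kl}\le1\}$. Together with $M\ge1/N$, this gives

$$\|\Gamma\|_{\max}\le p\rho,\qquad\frac1p\sum_{kl}\Gamma_{kl}^2M_{kl}\le\rho^2,\qquad\|\Gamma\|_{\rm F}\le\rho\sqrt{pN},\qquad\|\Lambda\|_1\le N\rho. \tag{8}$$

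*Step 2: Curvature.* Let $M'\in\mathcal M_{2K}$ and $\Delta=M'-M$, and suppose that $\|\Delta\|_{\max}\le2\eta$. Then $U^\top M'V=\Sigma+O(n\eta)$ has an inverse of norm $O(1/n)$. Since $M'$ has rank $r$, we have $M'=M'V(U^\top M'V)^{-1}U^\top M'$. The component of $\Delta$ orthogonal to $T$ is therefore

$$W=(I-UU^\top)\,\Delta V\,(U^\top M'V)^{-1}\,U^\top\Delta\,(I-VV^\top).$$

The rows of $\Delta V$ and $\Delta^\top U$ have norm $O(\sqrt n\eta)$. By incoherence, both projections have bounded absolute row sums. Thus $\|W\|_{\max}\lesssim\eta^2$.

Pair the first relation in (7) with $\Delta-W\in T$. Since $M'\ge0$, we have $-\langle\Lambda,\Delta\rangle\le\langle\Lambda,M\rangle\le\rho$. Also $(1+\|\Lambda\|_1)\eta^2\lesssim\rho\log n$. It follows that

$$\pm\Delta_{ij}\le\langle\Gamma,\Delta\rangle-\langle\Gamma,W\rangle+C\rho\log n. \tag{9}$$

*Step 3: Estimating the curvature term.* Put $\Gamma_\perp=(I-UU^\top)\Gamma(I-VV^\top)$, and define

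$$F(A)=U^\top(A-M)\Gamma_\perp^\top(A-M)V,\qquad\Psi(A)={\rm tr}\big[(U^\top AV)^{-1}F(A)\big].$$

Set $\Psi(A)=\infty$ if the inverse does not exist. The formula for $W$ gives $\Psi(M')=\langle\Gamma,W\rangle$.

Let $\tilde O=P_\Omega(O)/p$ and $\Xi=\tilde O-M'$. Under $\mathbb P_{M'}$, the entries of $\Xi$ are independent and centered, with variances $O(M'_{kl}/p)$. Hence $\mathbb E\|A\Xi B\|_{\rm F}^2\lesssim\|A\|_{\rm F}^2\|B\|_{\rm F}^2/p$ for fixed $A,B$.

By Markov's inequality, the following bounds hold together with probability at least $0.99$:

- The two terms of $F(\tilde O)-F(M')$ that are linear in $\Xi$ are $O(n\eta\|\Gamma\|_{\rm F}/\sqrt p)$, because $\|\Delta\|_{\rm F}\le2n\eta$.
- The quadratic term is at most $\|U^\top\Xi\|_{\rm F}\|\Gamma_\perp^\top\Xi V\|_{\rm F}\lesssim\sqrt{n/p}\,\|\Gamma\|_{\rm F}/\sqrt p$. This is no larger, because $\sqrt{n/p}\le n\eta$.
- We have $\|U^\top\Xi V\|_{\rm F}\lesssim p^{-1/2}$, so the inverse in $\Psi$ changes by $O(n^{-2}p^{-1/2})$.

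Also $\|F(M')\|_{\rm F}\lesssim n^2\eta^2\|\Gamma\|_{\rm F}$. On this event, (8) gives

$$|\Psi(\tilde O)-\langle\Gamma,W\rangle|\lesssim\eta\|\Gamma\|_{\rm F}/\sqrt p\lesssim\rho\sqrt{\log n}. \tag{10}$$

*Step 4: The interval.* For a large constant $C_2$, accept if the following hold for both signs:

1. $\|M^{\rm d}-M\|_{\max}\le\eta$;
2. $p^{-1}\sum\Gamma_{kl}^2\tilde O_{kl}\le C_2\rho^2$;
3. $|\langle\Gamma,\tilde O-M\rangle|\le C_2\rho$;
4. $|\Psi(\tilde O)|\le C_2\rho\log n$.

On acceptance, report $M_{ij}\pm C_3\rho\log n$. Otherwise report $\mathbb R$.

Under $\mathbb P_M$, we accept with probability at least $0.9$. This follows from Lemma 1, from Markov's and Chebyshev's inequalities with (8), and from (10) with $W=0$. The median length at $M$ is thus $O(\rho\log n)$.

For honesty, we need only consider $M'\in\mathcal M_{2K}$ with $|\Delta_{ij}|>C_3\rho\log n$, and show that it is rejected with probability at least $0.95$. Take the $\Gamma$ that corresponds to the sign of $\Delta_{ij}$, and put $\nu=p^{-1}\sum\Gamma_{kl}^2M'_{kl}$.

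If $\|\Delta\|_{\max}>2\eta$, test 1 fails with high probability by Lemma 1.

The statistic in test 2 has mean $\nu$ and, by (8), variance $O(\rho^2\nu)$. It therefore fails with probability at least $0.99$ unless $\nu\lesssim\rho^2$.

In the remaining case, (9) applies. For large $C_3$, either $\langle\Gamma,\Delta\rangle$ or $|\langle\Gamma,W\rangle|$ exceeds $C_3\rho\log n/3$. In the first case, test 3 fails with probability at least $0.99$, since its statistic has mean $\langle\Gamma,\Delta\rangle$ and variance $O(\nu)$. In the second, test 4 does so by (10). ∎

### A.3 Proof of Theorem 3

Let $M\in\mathcal M_{2K}$, and here put $X=\sqrt nU$ and $Y=\sqrt nV$. Each $\Omega_t$ is a uniform sample of rate $p/3$. With probability $1-O(n^{-10})$, Lemma 1 holds for both $M^{(1)}$ and $M^{(2)}$, and each $\Omega_t$ has at most $N$ entries in every row and column. On this event,

$$\max(M_{kl},\eta)\le\hat S_{kl}\lesssim S_{kl}\sqrt{\log n}.$$

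The matrix $\hat Y=\sqrt n\,M^{(1)\top}U\Sigma^{-1}$ satisfies $\|\hat Y-Y\|_{2,\infty}\lesssim\eta$. It therefore has rank $r$, and its columns span the row space of $M^{(1)}$. The constraint on $\beta$ is thus $\hat Y^\top\beta=\hat Y_j$. The corresponding statements hold for $\alpha$.

*Length.* Let $J=p\sum_lY_lY_l^\top/S_{il}$. Then $J\succeq cNI$, and the first term of (2) is $Y_j^\top J^{-1}Y_j\lesssim1/N$. By symmetry, $\bar s_{ij}\lesssim N^{-1/2}$.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $r\times r$ matrices have norms at most $b$ and their sum has mean $I/3$, then the sum is $\succeq I/6$ except with probability $re^{-1/(24b)}$. Each matrix $J^{-1/2}Y_lY_l^\top J^{-1/2}/S_{il}$ has norm $O(N^{-1/2})$. So, with probability $1-O(n^{-10})$,

$$\sum_{l:(i,l)\in\Omega_3}Y_lY_l^\top/S_{il}\succeq J/6 .$$

Next, $\hat Y_l\hat Y_l^\top\succeq\frac12Y_lY_l^\top-C\eta^2I$. The last term contributes $O(\eta^2N^{3/2})=o(N)$ to the weighted sum. Hence

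$$\hat J:=\sum_{l:(i,l)\in\Omega_3}\hat Y_l\hat Y_l^\top/\hat S_{il}\succeq cJ/\sqrt{\log n}.$$

The program for $\beta$ is therefore feasible, with value

$$\hat Y_j^\top\hat J^{-1}\hat Y_j\lesssim\sqrt{\log n}\,\big(Y_j^\top J^{-1}Y_j+\eta^2/N\big).$$

Treating $\alpha$ in the same way gives $\hat s\lesssim(\bar s_{ij}+1/N)\log n$. This proves the length bound.

*Coverage.* Put $B=1+\|\alpha\|_1+\|\beta\|_1$. Cauchy–Schwarz and $\hat S\ge\eta$ give $B\lesssim1+N\hat s$. The constraints give

$$\|Y_j-Y^\top\beta\|+\|X_i-X^\top\alpha\|\lesssim\eta B.$$

Let $G,H$ be the matrices of Lemma 1 for $M^{(2)}$. Substituting its expansion into Step 3 yields

$$
\begin{aligned}
\hat M_{ij}-M_{ij}={}&\sum_l\beta_l(E_{il}-X_i^\top G_l)+\sum_k\alpha_k(E_{kj}-H_k^\top Y_j)\\
&+H_i^\top(Y_j-Y^\top\beta)+(X_i-X^\top\alpha)^\top G_j+O(B\log^3n/N).
\end{aligned}
$$

The second line is $O((\hat s+1/N)\log^3n)$.

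For the first line, condition only on the three index sets and the observations in $\Omega_1$. This fixes $\alpha$, $\beta$ and $\hat s$. The $G_l$ are then independent and centered, with variances $O(1/N)$, and they are independent of the noise on $\Omega_3$. The first sum is centered with variance

$$O\Big(\sum_l\beta_l^2(M_{il}+1/N)\Big)=O(\hat s^2).$$

The same holds for the second sum. Chebyshev's inequality proves honesty.

*Comparison with $\rho$.* By symmetry, assume that $a^2:=Y_j^\top J^{-1}Y_j\ge\bar s_{ij}^{\,2}/2$. The vector $z=YJ^{-1}Y_j/a$ satisfies

$$z_j=a,\qquad p\sum_lz_l^2/S_{il}=1,\qquad\|z\|_\infty\lesssim N^{-1/2}.$$

Let $\tau'=1+1/(\zeta\sqrt N)$, so that $S\le\tau'M$. For small $c$, the matrix $Z=(c/\tau')e_iz^\top\in T$ has $\|Z\|_{\max}\le\zeta$ and $\phi_M(Z)\le c^2/\tau'\le1$. It is feasible in (1), so $\rho(M)\ge ca/\tau'$. ∎

## Appendix B. Technical Lemmas

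**Lemma 1 (from Theorem 2 of Farias et al., 2022).** *Let $M\in\mathcal M_{2K}$. Put $X=\sqrt nU$, $Y=\sqrt nV$, $G=P_\Omega(E)^\top X/N$ and $H=P_\Omega(E)Y/N$. With probability $1-O(n^{-10})$,*

$$\|M^{\rm d}-M-XG^\top-HY^\top\|_{\max}\lesssim\frac{\log^3n}N,\qquad\max\big\{\|G\|_{2,\infty},\|H\|_{2,\infty},\|M^{\rm d}-M\|_{\max}\big\}\le\eta .$$

*The same holds for a sample of rate $p/3$, with $G,H$ normalized by $N/3$.*

*Proof.* The rank, incoherence, condition number and sub-exponential norm are bounded, and $\sigma_{\min}\asymp n$. The hypotheses of the cited theorem thus reduce to $N\gg\log^3n$. It states that, after a common rotation, the two factors of $M^{\rm d}$ equal

$$U\Sigma^{1/2}+p^{-1}P_\Omega(E)V\Sigma^{-1/2}\quad\text{and}\quad V\Sigma^{1/2}+p^{-1}P_\Omega(E)^\top U\Sigma^{-1/2},$$

up to $O(\log^{5/2}n/N)$ in each row. Bernstein's inequality bounds the rows of the linear terms, and those of $G$ and $H$, by $O(\sqrt{\log n/N})$. Multiplying the factors and using $N\ge\log^6n$ proves the claims. ∎

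**Lemma 2.** *Let $M,M'\in\mathcal M_{2K}$, where $M$ has positive entries.*

*(a) ${\rm TV}(\mathbb P_M,\mathbb P_{M'})^2\lesssim\phi_M(M'-M)$.*

*(b) If $M=XY^\top$ is regular, $Z\in T$ and $\phi_M(Z)\le1$, then $Z=XG^\top+HY^\top$ with $\|G\|_{\rm F}+\|H\|_{\rm F}\lesssim N^{-1/2}$.*

*Proof.* (a) The squared Hellinger distance between Poisson laws with means $x$ and $x+z$ is at most $(\sqrt{x+z}-\sqrt x)^2\le2z^2/(x+|z|)$. For Bernoulli laws there is an extra $O(z^2)$, which obeys the same bound up to a constant. Sampling multiplies the squared distance by $p$. Squared Hellinger distance is subadditive over independent entries and dominates ${\rm TV}^2$.

(b) Define $G,H$ by $XG^\top=UU^\top Z$ and $HY^\top=(I-UU^\top)Z$, and put $f=\|Z\|_{\rm F}/\sqrt n$. Regularity gives $\|G\|_{\rm F}+\|H\|_{\rm F}\lesssim f$, and hence $\|Z\|_{\max}\lesssim f$. Then $1\ge\phi_M(Z)\gtrsim Nf^2/(1+f)$, so $f\lesssim N^{-1/2}$. ∎

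**Lemma 3 (Moment Matching).** *Let $d\ge2$, $\delta>0$ and $\epsilon=\delta/d^2$. There are finitely supported laws $\pi_\pm$ on $[\pm\epsilon,\delta]$ whose first $d$ moments agree, with $\pi_\pm(\{\pm\epsilon\})\ge1/28$.*

*Proof.* Let $\epsilon=x_0<\dots<x_d=\delta$ be the extremal points of the Chebyshev polynomial $T_d$, rescaled to $[\epsilon,\delta]$. Lagrange interpolation gives weights $b_t$ such that $f(-\epsilon)=\sum_tb_tf(x_t)$ for every polynomial $f$ of degree at most $d$. The sign of $b_t$ is $(-1)^t$, and

$$b_0=\prod_{t\ge1}\frac{x_t+\epsilon}{x_t-\epsilon}\ge1.$$

Take $f$ to be the rescaled Chebyshev polynomial with $f(x_t)=(-1)^t$. Since $T_d(1+x)\le\cosh(d\sqrt{2x})$,

$$\sum_t|b_t|=T_d\Big(1+\frac4{d^2-1}\Big)\le\cosh4<28 .$$

Let $\pi_+$ put mass $b_t$ at $x_t$ for even $t$. Let $\pi_-$ put mass $|b_t|$ at $x_t$ for odd $t$, and mass one at $-\epsilon$. These measures have equal moments of orders $0,\dots,d$. Dividing both by their common total mass completes the proof. ∎

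**Lemma 4 (Mixtures).** *Let $\pi_\pm$ be as in Lemma 3, with $\delta\le1$. Suppose that $0<M\le1/2$ and $\|B\|_{\max}\le1/3$, and that $M+(\xi-\epsilon)B$ is a valid mean matrix for $\xi$ in the supports of $\pi_\pm$. Let $\mathbb P_\xi$ be the corresponding law of the data, and let $Q\ge p\sum_{B_{kl}\ne0}\min\{\delta,\delta^2/M_{kl}\}$. Then, for an absolute constant $C$,*

$${\rm TV}\Big(\int\mathbb P_\xi\,d\pi_+,\ \int\mathbb P_\xi\,d\pi_-\Big)\le2^{-d}e^{CQ}.$$

*Proof.* The probability of each outcome extends to an entire function of $\xi$. We first bound the sum of the moduli of these functions, denoted $\|\mathbb P_\xi\|_1$, for complex $|\xi|\le2\delta$.

An entry with $B_{kl}\ne0$ has mean $\omega=x+z$, where $x=M_{kl}$ and $|z|\le\delta$. The inequalities $|\omega|\le x+|z|$ and $|\omega|\le(|\omega|^2+x^2)/(2x)$ give

$$|\omega|-{\rm Re}\,\omega\le\min\{2|z|,\ |z|^2/(2x)\}.$$

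The moduli of the Poisson probabilities sum to $e^{|\omega|-{\rm Re}\,\omega}$. Those of the Bernoulli probabilities sum to

$$|\omega|+|1-\omega|\le1+(|\omega|-{\rm Re}\,\omega)+|z|^2.$$

After sampling, the entry therefore contributes a factor of at most $1+Cp\min\{\delta,\delta^2/x\}$. Multiplying over entries gives $\|\mathbb P_\xi\|_1\le e^{CQ}$.

Write $\mathbb P_\xi=\sum_{t\ge0}c_t\xi^t$. Cauchy's formula, summed over outcomes, gives $\|c_t\|_1\le e^{CQ}(2\delta)^{-t}$. The terms with $t\le d$ cancel between the two mixtures, and both priors are supported in $[-\delta,\delta]$. The total variation distance is thus at most $e^{CQ}\sum_{t>d}2^{-t}=2^{-d}e^{CQ}$. ∎
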